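\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inprod}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Short Convergence Proof for\\ Nesterov's Accelerated Jacobi-Type Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated Jacobi-type methods solve consistent symmetric positive semidefinite
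linear systems at the rate $O(t^{-2})$ in the associated quadratic objective, by
a theorem of Liang, Pang, Toh and Yang. This paper gives a simpler proof of that
theorem, with the same hypotheses and the same constant. In suitable
coordinates, the proximal step divides by a number $1+\omega^2$. Splitting this
number into its conjugate factors turns the method into a first-order recurrence
for one complex number, whose modulus cannot grow. The theorem is the resulting
bound on the imaginary part. The same recurrence gives the
$O((\log_2 t)^2t^{-2})$ rate of the restarted method without positive
definiteness, and an extra geometric factor for the method without restarts.
\end{abstract}

\section{Introduction}

This paper concerns the iterative solution of a consistent linear system
\begin{equation}\label{eq-system}
  Qx=b,
\end{equation}
whose matrix $Q\in\R^{n\times n}$ is symmetric positive semidefinite (SPSD). The
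solutions of \eqref{eq-system} are the minimizers of
\begin{equation}\label{eq-f}
  f(x):=\tfrac12\inprod{x}{Qx}-\inprod{b}{x}.
\end{equation}
We fix any solution $x^*$ and write $f^*:=f(x^*)$.

Liang, Pang, Toh and Yang \cite{lptY} combine Nesterov's extrapolation
\cite{nesterov} with a proximal term induced by an SPSD matrix $S$. A suitable
choice of $S$ makes each step a parallel Jacobi-type update. Their main result
\cite[Theorem~2.3]{lptY} is the estimate
$f(x^t)-f^*\le 2\norm{x^0-x^*}_S^2/(t+1)^2$. Following Beck and Teboulle
\cite{bt}, they prove a descent inequality for the proximal step, apply it at
two points, and rearrange a weighted sum of the results into the decrease of a
potential.

For positive definite $S$, the iteration is an accelerated proximal point method
of G\"uler \cite{guler}, and the potential argument for such methods has often
been streamlined; see, e.g., \cite{as,bg,cd,tseng}. The shortest version known
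to us is that of \cite{cd,tseng}. It proves the three-point inequality for the
proximal step, evaluates it at a chosen convex combination of $x^{t-1}$ and
$x^*$, and bounds $f$ at that point by convexity. It then telescopes by means of
the relation $\alpha_t^2-\alpha_t=\alpha_{t-1}^2$ between the extrapolation
parameters. This argument covers every convex objective.

For a quadratic objective, one can instead study one eigenvalue at a time
\cite{oc}. Flammarion and Bach \cite{fb} observe that, for the parameters
$\alpha_t=t$, the rescaled error satisfies a recurrence with constant
coefficients, which they solve through its complex characteristic roots.
Building on Neubauer \cite{neubauer}, Kindermann \cite{kindermann} expresses the
error by Gegenbauer polynomials when $\alpha_t$ is affine in $t$. These formulas
do not cover the parameters used in \cite{lptY}, for which Kindermann notes that
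no familiar family of polynomials seems to arise.

We show that the scalar recurrence can be factored without being solved. The
convergence proof then consists of one linear identity, \eqref{eq-key} below,
and the observation that $\frac12\le\alpha_t-\alpha_{t-1}\le1$. It needs no
descent inequality, no test point, no convexity estimate and no quadratic
relation between the parameters. The reduction to scalars is standard, and the
complex number we use is assembled from the two quantities in the potential of
\cite{bt}. To our knowledge, the factorization for general parameters is new;
its closest precursor is the closed formula of \cite{fb}.

Section~\ref{sec-method} proves the main theorem and then treats restarts.
Section~\ref{sec-jacobi} records a sharper rate for the Jacobi-type update, and
Section~\ref{sec-conclusions} concludes.

\medskip
\noindent\textbf{Notation.}
We write $\Sym^n_+$ for the set of SPSD matrices of order $n$, and
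$\norm{x}_A^2:=\inprod{x}{Ax}$ for $A\in\Sym^n_+$. Thus
$f(x)-f^*=\frac12\norm{x-x^*}_Q^2$. The only outside result we use is the
spectral theorem, in the following form: for $Q,S\in\Sym^n_+$, there is an
invertible matrix $P$ such that $P^TQP$ and $P^TSP$ are both diagonal. (On the
range of $Q+S$, diagonalize the form $Q$ in a basis that is orthonormal for
$Q+S$, and then append a basis of $\ker(Q+S)=\ker Q\cap\ker S$.)

\section{Nesterov's accelerated method}\label{sec-method}

We begin by recalling the method of \cite{lptY}. Each of $Q$, $S$ and $Q+S$ may
be singular, and any minimizer may be chosen in \eqref{eq-prox}.

\begin{algorithm}\label{alg}
Given $S\in\Sym^n_+$ and $x^0=y^1\in\R^n$, set $\alpha_0=0$ and $\alpha_1=1$.
For $t\ge1$, compute
\begin{align}
  x^t&\in\argmin\bigl\{f(x)+\tfrac12\norm{x-y^t}_S^2\;:\;x\in\R^n\bigr\},
     \label{eq-prox}\\
  \alpha_{t+1}&=\tfrac12\Bigl(1+\sqrt{1+4\alpha_t^2}\Bigr),\notag\\
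  y^{t+1}&=x^t+\frac{\alpha_t-1}{\alpha_{t+1}}(x^t-x^{t-1}).\label{eq-extra}
\end{align}
\end{algorithm}

Since $2a\le\sqrt{1+4a^2}\le2a+1$ for $a\ge0$, the increments of $\alpha_t$ lie
in $[\frac12,1]$. Hence
\begin{equation}\label{eq-alpha}
  0\le\alpha_t-1\le\alpha_{t-1}\quad\text{and}\quad
  \alpha_t\ge\frac{t+1}{2},\qquad\forall\;t\ge1.
\end{equation}

\subsection{Convergence properties}

The following lemma treats the method in one dimension.

\begin{lemma}\label{lem-scalar}
Let $\omega\ge0$, and let the real sequences $\{\xi_t\}$ and $\{\eta_t\}$
satisfy $\eta_1=\xi_0$ and
\[
  (1+\omega^2)\xi_t=\eta_t,\qquad
  \eta_{t+1}=\xi_t+\frac{\alpha_t-1}{\alpha_{t+1}}(\xi_t-\xi_{t-1}),
  \qquad\forall\;t\ge1.
\]
Then $\omega\alpha_t|\xi_t|\le(1+\omega^2)^{-t/2}|\xi_0|$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Set $z_0:=\xi_0$ and
\[
  z_t:=(1+\ii\omega)\alpha_t\xi_t-(\alpha_t-1)\xi_{t-1},\qquad t\ge1,
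\]
so that $\im z_t=\omega\alpha_t\xi_t$ for all $t\ge0$. The definition of
$\eta_t$ says that $\alpha_t\eta_t-(\alpha_t-1)\xi_{t-1}=\re z_{t-1}$. Since
$(1-\ii\omega)(1+\ii\omega)\xi_t=\eta_t$, we obtain
\begin{equation}\label{eq-key}
  (1-\ii\omega)z_t=\re z_{t-1}+\ii\omega(\alpha_t-1)\xi_{t-1}.
\end{equation}
By \eqref{eq-alpha}, the right-hand side is $z_{t-1}$ with its imaginary part
$\omega\alpha_{t-1}\xi_{t-1}$ multiplied by a number in $[0,1]$. Therefore
$\sqrt{1+\omega^2}\,|z_t|\le|z_{t-1}|$, and so
$|\im z_t|\le|z_t|\le(1+\omega^2)^{-t/2}|\xi_0|$.
\end{proof}

Summing over coordinates gives the main theorem of \cite{lptY}.

\begin{theorem}\label{thm-main}
The iterates of Algorithm~\ref{alg} satisfy
\[
  0\le f(x^t)-f^*\le\frac{2\norm{x^0-x^*}_S^2}{(t+1)^2},\qquad\forall\;t\ge1.
\]
\end{theorem}

\begin{proof}
The optimality condition of \eqref{eq-prox} is $(Q+S)(x^t-x^*)=S(y^t-x^*)$. Fix
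one coordinate. Let $q,s\ge0$ be the corresponding diagonal entries of $P^TQP$
and $P^TSP$, and let $\xi_t,\eta_t$ be the corresponding entries of
$P^{-1}(x^t-x^*)$ and $P^{-1}(y^t-x^*)$. Then $(q+s)\xi_t=s\eta_t$. If $s>0$,
Lemma~\ref{lem-scalar} with $\omega^2=q/s$ gives
\[
  \alpha_t^2\,q\,\xi_t^2\le s\,\xi_0^2 .
\]
If $s=0$, this holds because $q\xi_t=0$. The sum over all coordinates is
$\alpha_t^2\norm{x^t-x^*}_Q^2\le\norm{x^0-x^*}_S^2$, and $\alpha_t\ge(t+1)/2$
finishes the proof.
\end{proof}

The next two remarks relate this proof to earlier ones. They are not used
elsewhere.

\begin{remark}
The estimate $f(x^t)-f^*\le\norm{x^0-x^*}_S^2/(2\alpha_t^2)$ has been proved for
all parameters with $\alpha_0=0$ and $1\le\alpha_t\le\alpha_{t-1}+1$. The
convexity argument needs the stronger condition
$\alpha_t^2-\alpha_t\le\alpha_{t-1}^2$, which excludes $\alpha_t=t$. For that
choice, \eqref{eq-key} gives $z_t=(1-\ii\omega)^{-t}\xi_0$, and we recover the
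closed formula of \cite{fb}.
\end{remark}

\begin{remark}
The change of basis can also be avoided. Translate $x^*$ to the origin, and put
$w^0:=x^0$ and $w^t:=\alpha_tx^t-(\alpha_t-1)x^{t-1}$. The counterpart of
$|z_t|^2$ is $E_t:=\alpha_t^2\norm{x^t}_Q^2+\norm{w^t}_S^2$, which is twice the
potential of \cite[Lemma~2.2]{lptY}. By \eqref{eq-extra} and \eqref{eq-prox},
$S(w^{t-1}-w^t)=\alpha_tS(y^t-x^t)=\alpha_tQx^t$. Substituting for $Sw^t$ and
applying \eqref{eq-alpha} and the Cauchy--Schwarz inequality, we get
\[
  E_t=\alpha_t(\alpha_t-1)\inprod{x^t}{Qx^{t-1}}+\inprod{w^t}{Sw^{t-1}}
  \le\sqrt{E_tE_{t-1}}.
\]
Thus $E_t\le E_0=\norm{x^0}_S^2$, which again gives Theorem~\ref{thm-main}.
\end{remark}

\subsection{Adaptive restarting}

The restarted method of \cite{lptY} uses the gradient test of \cite{oc} and
waiting periods that double, as in \cite{itt}. Fix $K_0\ge2$ and put $t_0:=0$.
Suppose that $\ell$ restarts have occurred, the last at iteration $t_\ell$. The
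next one occurs at the first $t>t_\ell+2^\ell K_0$, if any, for which
$\inprod{Qy^t-b}{x^t-x^{t-1}}\ge0$. The point $x^t$ is then replaced by
$x^{t-1}$, and Algorithm~\ref{alg} starts afresh from it.

To chain the runs together, we need to know that no run increases the error.
Both bounds in the next lemma are known; see \cite[Fact~2.1(iii)]{bbgm} for the
first in the Euclidean metric and \cite[Lemma~2.4]{lptY} for the second. Here
they follow together from $|z_t|\le|\xi_0|$.

\begin{lemma}\label{lem-stable}
For all $t\ge0$, the iterates of Algorithm~\ref{alg} satisfy
\[
  \norm{x^t-x^*}_S\le\norm{x^0-x^*}_S\quad\text{and}\quad f(x^t)\le f(x^0).
\]
\end{lemma}

\begin{proof}
Let $t\ge1$, and use the coordinates in the proof of Theorem~\ref{thm-main}. A
coordinate with $s=0$ contributes to neither $\norm{x^t-x^*}_S$ nor
$\norm{x^t-x^*}_Q$. In any other coordinate,
$\xi_t=(1-\alpha_t^{-1})\xi_{t-1}+\alpha_t^{-1}\re z_t$ and $|z_t|\le|\xi_0|$,
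so $|\xi_t|\le|\xi_0|$ by induction. Square this inequality, multiply by $s$ or
by $q$, and sum.
\end{proof}

\begin{theorem}\label{thm-restart}
For any $Q,S\in\Sym^n_+$, the iterates of the restarted method satisfy
\[
  f(x^t)-f^*\le\frac{2\norm{x^0-x^*}_S^2\,(\log_2t)^2}{t^2},
  \qquad\forall\;t\ge2.
\]
\end{theorem}

\begin{proof}
Suppose that $\ell$ restarts occur in the first $t$ iterations. Each discards
one step, so $x^t$ is obtained from $x^0$ by $\ell+1$ consecutive runs of
Algorithm~\ref{alg}, of total length $t-\ell$. Let $k$ be the length of a
longest run. Then $k+1\ge t/(\ell+1)$, and $k\ge2$ because the first run has at
least two steps. Apply Theorem~\ref{thm-main} to this longest run and
Lemma~\ref{lem-stable} to the runs before and after it. This gives
\[
  f(x^t)-f^*\le\frac{2\norm{x^0-x^*}_S^2}{(k+1)^2}.
\]
It remains to check that $k+1\ge t/\log_2t$. For $t\le3$, this follows from
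$k\ge2$. For $t\ge4$, it suffices to show that $t\ge2^{\ell+1}$. This is clear
if $\ell\le1$. If $\ell\ge2$, the waiting periods give
$t\ge\sum_{j=0}^{\ell-1}(2^{j+1}+1)=2^{\ell+1}+\ell-2\ge2^{\ell+1}$.
\end{proof}

The bound also holds if the discarded steps are not counted, that is, with
$N=t-\ell$ in place of $t$ on the right-hand side. Indeed, $k+1\ge N/\log_2N$
holds for $N\le3$ because $k\ge2$, and otherwise because $u/\log_2u$ increases
for $u\ge3$. With either count, Theorem~\ref{thm-restart} implies
\cite[Theorem~2.5]{lptY}. That result assumes that $Q$ is positive definite, and
in place of $\norm{x^0-x^*}_S$ it has a constant
$R\ge\sup\{\norm{x-x^*}_S:f(x)\le f(x^0)\}$.

\section{The Jacobi-type proximal term}\label{sec-jacobi}

The parallel method of \cite{lptY} takes $S=J-Q$, where $J$ is a positive
definite, diagonal or block diagonal matrix with $J-Q\in\Sym^n_+$. Step
\eqref{eq-prox} then reads $x^t=y^t+J^{-1}(b-Qy^t)$, and both theorems above
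apply. Keeping the geometric factor in Lemma~\ref{lem-scalar} gives a sharper
bound. Linear convergence of Nesterov's method under strong convexity is known
(see, e.g., \cite{bcls}); here $Q$ may be singular.

\begin{corollary}
Let $S=J-Q$ as above, with $Q\ne0$, and let $\lambda$ be the smallest positive
eigenvalue of $J^{-1}Q$. Then the iterates of Algorithm~\ref{alg} satisfy
\[
  f(x^t)-f^*\le(1-\lambda)^t\,\frac{2\norm{x^0-x^*}_S^2}{(t+1)^2},
  \qquad\forall\;t\ge1.
\]
\end{corollary}

\begin{proof}
In the notation of the proof of Theorem~\ref{thm-main}, the eigenvalues of
$J^{-1}Q$ are the numbers $q/(q+s)\in[0,1]$. If $qs>0$, then
$(1+\omega^2)^{-1}=s/(q+s)\le1-\lambda$, and Lemma~\ref{lem-scalar} gives
$\alpha_t^2q\xi_t^2\le(1-\lambda)^ts\xi_0^2$. If $qs=0$, the left-hand side of
this inequality vanishes. Sum over the coordinates as before.
\end{proof}

\section{Conclusions}\label{sec-conclusions}

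We have derived both convergence theorems of \cite{lptY} from the identity
\eqref{eq-key}. In each coordinate, a step of the accelerated method shrinks the
imaginary part of a complex number and then divides that number by
$1-\ii\omega$. Neither operation increases the modulus, and the imaginary part
is $\omega\alpha_t$ times the error, which explains the $O(t^{-2})$ rate of the
objective values. The argument is specific to quadratic objectives, and it
covers every consistent SPSD system and every SPSD proximal term.

\end{document}
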